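# Multi-way Volume Affinities That Admit a Super-symmetric Non-negative Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask which geometric affinities among $n$-tuples of points agree with the super-symmetric non-negative factorization model of multi-way clustering. For pairs there are many, including every mixture of Gaussians. We show that for $n\ge3$ an integrable function $f(\Delta)$ of the volume $\Delta$ of the tuple factorizes if and only if $f$ is a polynomial in $1/\Delta$ with non-negative coefficients. The factors are then necessarily uniform measures on affine subspaces. For every other $f$, including $e^{-\Delta}$ and all fractional powers, the affinity array of $m$ random points stays at a constant distance from every factorization with at most $cm$ terms, even when entries with repeated indices are ignored. We extend the classification to unit vectors, and the lower bound to exponential affinities built from least-squares residuals.

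## 1. INTRODUCTION

We address the relation between the two ingredients of the clustering method of Shashua, Zass and Hazan [17]. The first is a geometric affinity. Points $x_1,\dots,x_m\in\mathbb R^d$ define an array $K_{i_1,\dots,i_n}=\kappa(x_{i_1},\dots,x_{i_n})$, where $\kappa$ is large on tuples that nearly fit a common model. For subspace clustering the suggested choice is $\kappa=e^{-\Delta}$, with $\Delta$ the volume spanned by the tuple. The second ingredient is probabilistic. If $K$ records the chance that a tuple lies in one cluster, and the labels are conditionally independent, then

$$K=\sum_{r=1}^k \mathbf g_r^{\otimes n},\qquad \mathbf g_r\ge0, \tag{1}$$

on tuples of distinct indices. The method rescales the array supplied by the first ingredient and fits to it the form supplied by the second.

It is natural to ask whether the two are compatible: *for which functions $f$ does the affinity $f(\Delta)$ have the form (1), at least approximately and with many clusters allowed?*

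For $n=2$ there is no conflict. The Gaussian satisfies

$$e^{-\|x-y\|^2/2}=\text{const}\cdot\int e^{-\|x-b\|^2}e^{-\|y-b\|^2}\,db ,$$

which is a continuous version of (1). By Schoenberg's theorem [16], every continuous radial kernel that is positive definite in all dimensions is a mixture of Gaussians, so all these kernels factorize. We will see that for $n\ge3$ this infinite-dimensional cone is replaced by a cone with finitely many generators.

### 1.1 Previous Work on Factorizable Affinities

Complete positivity as a model for pairwise clustering is developed in [18], and completely positive kernels of two variables are discussed in [14]. Geometric $n$-way affinities were used for clustering in [1, 9, 17]. Later analyses compare the affinity array with an ideal block array or a planted model and bound the clustering error [4, 7]. They do not determine which affinities factorize.

Bilyk et al. [2] call a kernel $n$-positive definite if it is positive definite in two variables whenever the others are fixed, and in [3] they study energies given by powers of volumes. That condition is too weak to settle our question. With $n-2$ points fixed, $\Delta^{-s}$ is proportional to $\|x'\|^{-s}\|y'\|^{-s}(1-\cos^2\theta)^{-s/2}$, where $x',y'$ are projections of the two free points and $\theta$ is their angle. The binomial series makes this a sum of positive definite kernels for every real $s>0$.

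The positive half of our classification is classical. The Blaschke–Petkantschin formula [15, Ch. 7] and Drury's identity [5] obtain negative integer powers of $\Delta$ by averaging over subspaces. The closest analogue of the converse that we know is Gindikin's theorem [8]: on positive definite $d\times d$ matrices, $(\det S)^{-s/2}$ is the Laplace transform of a positive measure exactly when $s\in\{0,\dots,d-1\}\cup(d-1,\infty)$. In our terms, that theorem concerns pure powers and factors assumed to be Gaussian. Here both the function and the factors are arbitrary.

### 1.2 Contribution of this Work

We show that for $n\ge3$ the factorizable volume affinities are exactly the integrable finite sums

$$c_0+c_1\Delta^{-1}+c_2\Delta^{-2}+\cdots,\qquad c_s\ge0 .$$

Thus, in high enough dimension, $\Delta^{-1}$ and $\Delta^{-2}$ factorize while $\Delta^{-3/2}$ does not. The result holds on any bounded convex open set, however small. It rests on a rigidity property: a single symmetry of the third moment of a random measure forces the measure to be uniform on a subspace. The exponents are integers because they are codimensions.

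We also show that this population statement governs finite arrays. Either a number of clusters independent of $m$ gives any prescribed accuracy, or at least order $m$ clusters are needed. Our results concern how well the model can fit the array. They do not say that an imperfect fit must mislabel well separated data.

## 2. COMPLETELY POSITIVE KERNELS FROM N-WAY AFFINITY ARRAYS

Let $U\subset\mathbb R^d$ be non-empty, bounded, open and convex. Let $x_1,x_2,\dots$ be independent points with a density $w$ that is continuous and positive on $\bar U$. Fix $1\le p<\infty$ and a symmetric non-negative kernel $\kappa\in L^p(U^n)$. We measure the best fit with $k$ clusters by

$$R_k(K)=\inf_{\mathbf g_1,\dots,\mathbf g_k\ge0}\left(\binom mn^{-1}\sum_{i_1<\dots<i_n}\Big|K_{i_1,\dots,i_n}-\sum_{r=1}^k g_{r,i_1}\cdots g_{r,i_n}\Big|^p\right)^{1/p}.$$

For $p=2$ this is the order-restricted Frobenius residual of [17], taken per entry. We do not constrain the row sums of $G=[\mathbf g_1,\dots,\mathbf g_k]$, so lower bounds on $R_k$ also apply to stochastic $G$.

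In the population a cluster is a measure. Let $\mathcal P$ be the space of probability measures on $\bar U$, which is compact in the weak topology. Call $\kappa$ *completely positive* if, for some finite Borel measure $\nu$ on $\mathcal P$,

$$\kappa(x_1,\dots,x_n)\,dx_1\cdots dx_n=\int_{\mathcal P}\mu^{\otimes n}\,d\nu(\mu). \tag{2}$$

Up to normalization, this says that $\kappa$ is the density of $n$ terms of an infinite exchangeable sequence [10]. The factors $\mu$ may be singular. Almost all of them are carried by $U$, since $\partial U$ has volume zero.

The measures on the right of (2) form a convex cone $\mathcal C$. It is weak-* closed, because its elements of mass one form a compact base. Reweighting each $\mu$ by $w$ shows that $\kappa$ is completely positive if and only if $\kappa\,w^{\otimes n}$ is.

PROPOSITION 1. *(a) If $\kappa$ is completely positive, then for every $\varepsilon>0$ there is a $k$ such that $\limsup_{m\to\infty}R_k(K)\le\varepsilon$ almost surely.*

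*(b) Otherwise there is a $c>0$ such that, almost surely for all large $m$, we have $R_k(K)\ge c$ for every $k\le cm$.*

**Proof:** See Appendix A. □

## 3. THE CLASSIFICATION OF VOLUME AFFINITIES

From now on $n\ge3$. We treat two notions of volume together. In both, $\Delta=\sqrt{\det V^\top V}$ for a $d\times q$ matrix $V$, and we assume $q\le d$.

- The *linear* volume has $V=[x_1,\dots,x_n]$ and $q=n$.
- The *affine* volume has $V=[x_1-x_n,\dots,x_{n-1}-x_n]$ and $q=n-1$.

Write $\delta$ for the supremum of $\Delta$ on $U^n$.

The volume is the product of the successive distances from $x_j$ to the linear span, or the affine hull, of $x_{j+1},\dots,x_n$. These subspaces have codimension at least $d-q+1$. For $j=1$ the codimension is generically equal to $d-q+1$, and the subspace meets $U$. Hence, for $s\ge0$,

$$\Delta^{-s}\in L^1(U^n)\iff s<d-q+1. \tag{3}$$

We begin with a short proof of the classical direction.

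PROPOSITION 2. *The kernel $\Delta^{-s}$ is completely positive for $s=0,1,\dots,d-q$.*

**Proof:** The case $s=0$ is clear. Otherwise let $W$ be an $s\times d$ matrix of independent standard Gaussians. For the linear volume,

$$\tau^{qs/2}\,\mathbb E\prod_{j=1}^n e^{-\tau\|Wx_j\|^2/2}=\tau^{qs/2}\det(I+\tau\Sigma)^{-s/2},\qquad \Sigma=\sum_j x_jx_j^\top. \tag{4}$$

The left side is completely positive. As $\tau\to\infty$, the right side increases to $\Delta^{-s}$. The convergence is in $L^1$ by (3), and $\mathcal C$ is closed.

For the affine volume, use the factors $e^{-\tau\|Wx-b\|^2/2}$ and integrate also over $b\in\mathbb R^s$. Up to a positive constant depending on $\tau$, this gives (4) with $\Sigma$ replaced by the centered scatter matrix. The product of its $q$ non-zero eigenvalues is $\Delta^2/n$, and the same limit applies. □

For the converse we extract a symmetry shared by all kernels $f(\Delta)$. For $z\in U$ and $0<\lambda\le1$ let

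$$h_{z,\lambda}(x)=z+\lambda(x-z).$$

This maps $U$ into itself. Replacing $x_1$ by $h_{x_3,\lambda}(x_1)$ multiplies $\Delta$ by $\lambda$. Replacing $x_2$ by $h_{x_3,\lambda}(x_2)$ has the same effect. This is where three points are needed.

For a bounded Borel function $\psi(z,x)$ on $U\times U$, define

$$S_\lambda\psi(z,h_{z,\lambda}(x))=\psi(z,x),\qquad S_\lambda\psi(z,\cdot)=0\ \text{ outside }h_{z,\lambda}(U).$$

Then $S_\lambda S_{\lambda'}=S_{\lambda\lambda'}$. If $E$ is an $\ell$-dimensional affine subspace through $z$, and $\rho$ is integrable on $E\cap U$, a change of variables gives

$$\int_{E\cap U}S_\lambda\psi(z,x)\,\rho(x)\,dx=\lambda^{\ell}\int_{E\cap U}\psi(z,x)\,\rho(h_{z,\lambda}(x))\,dx, \tag{5}$$

where $dx$ is $\ell$-dimensional volume.

Given $\nu$, let $Q(d\mu,dz)=\nu(d\mu)\,\mu(dz)$. This measure selects a cluster and then a point of that cluster. In the real Hilbert space $L^2(Q)$ put

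$$X_\psi(\mu,z)=\int\psi(z,x)\,d\mu(x).$$

If (2) holds with $\kappa=f(\Delta)$, then (5) with $E=\mathbb R^d$ gives

$$\langle X_{S_\lambda\psi},X_\phi\rangle=\lambda^d\int_{U^n}\psi(x_3,x_1)\,\phi(x_3,x_2)\,f(\lambda\Delta)\,dx_1\cdots dx_n .$$

Applying $S_\lambda$ to $\phi$ instead produces the same integral. Therefore

$$\langle X_{S_\lambda\psi},X_\phi\rangle=\langle X_\psi,X_{S_\lambda\phi}\rangle\qquad\text{for all }\psi,\phi\text{ and }0<\lambda\le1. \tag{6}$$

Call $\mu$ *flat of dimension $\ell$* if it is the uniform distribution on $E\cap U$ for an $\ell$-dimensional affine subspace $E$. Point masses are flat of dimension zero. For flat $\mu$, equation (5) gives $X_{S_\lambda\psi}=\lambda^\ell X_\psi$ at every $z\in E\cap U$. So every mixture of flat measures satisfies (6). The main step is that nothing else does.

PROPOSITION 3. *Let $\nu$ be a finite measure on the probability measures carried by $U$. If (6) holds, then $\nu$-almost every $\mu$ is flat.*

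**Proof:** See Appendix B. □

PROPOSITION 4. *Let $n\ge3$, and let $f\ge0$ be a Borel function with $f(\Delta)\in L^1(U^n)$. Then $f(\Delta)$ is completely positive if and only if*

$$f(t)=\sum_{s=0}^{d-q}c_s\,t^{-s}\quad\text{for almost every }t\in(0,\delta),\qquad c_s\ge0. \tag{7}$$

*In every representation (2) almost all factors are flat, and those of dimension $d-s$ contribute exactly $c_s\Delta^{-s}$.*

**Proof:** Sufficiency is Proposition 2. Conversely, assume (2). By Proposition 3 we have $f(\Delta)=\sum_{\ell=0}^d\kappa_\ell$, where $\kappa_\ell\ge0$ is the contribution of the flat measures of dimension $\ell$. Each contribution has a density, being dominated by $f(\Delta)\,dx_1\cdots dx_n$.

Let $S_\lambda$ act on a bounded function $\Psi$ on $U^n$ through the variable $x_1$, with $z=x_3$. Using (5) first on the factors and then on $\mathbb R^d$, we get

$$\lambda^\ell\int\Psi\,\kappa_\ell=\int (S_\lambda\Psi)\,\kappa_\ell=\lambda^d\int\Psi\cdot\kappa_\ell(h_{x_3,\lambda}(x_1),x_2,\dots,x_n).$$

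Thus moving $x_1$ to $h_{x_3,\lambda}(x_1)$ multiplies $\kappa_\ell$ by $\lambda^{\ell-d}$, almost everywhere. Summing over $\ell$,

$$f(\lambda\Delta(\mathbf x))=\sum_{s=0}^d\lambda^{-s}\kappa_{d-s}(\mathbf x)$$

for each $\lambda$ and almost every tuple $\mathbf x$.

By Fubini's theorem, for almost every $\mathbf x$ this holds for almost every $\lambda$. Hence $f(t)=\sum_s c_st^{-s}$ almost everywhere on $(0,\Delta(\mathbf x))$, with

$$c_s=\kappa_{d-s}(\mathbf x)\,\Delta(\mathbf x)^s\ge0 .$$

The powers of $t$ are linearly independent on every interval, so $c_s$ does not depend on $\mathbf x$. We may choose $\Delta(\mathbf x)$ arbitrarily close to $\delta$. Finally, (3) forces $c_s=0$ for $s>d-q$. □

### 3.1 Unit Vectors

In subspace clustering the data are often normalized to unit length. This admits no new affinities. On the sphere $S^d\subset\mathbb R^{d+1}$ we use surface measure in the definitions of Section 2. The proof of Proposition 1 is unchanged, since it does not use convexity.

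PROPOSITION 5. *Let $\Delta$ be the linear volume of $n$ points of $S^d$, where $3\le n\le d+1$. An integrable kernel $f(\Delta)\ge0$ is completely positive if and only if (7) holds with $q=n-1$ and $\delta=1$.*

**Proof:** The span of $x_2,\dots,x_n$ cuts a great sphere of codimension $d-q+1$, so (3) holds. Sufficiency follows by restricting the linear Gaussian identity (4) to unit vectors.

For necessity, restrict the kernel and its factors to a set $U$ cut from the sphere by an open convex cone, chosen so that $x^\top z\ge\beta>0$ for all $x,z\in U$. The cone generated by small neighborhoods of $n$ nearly orthogonal vectors with positive inner products is such a cone. So the supremum of $\Delta$ on $U^n$ can be made arbitrarily close to $1$, and it suffices to prove (7) on $U$.

Around $z$ use the coordinate $v=x-(x^\top z)z$, and let $h=h_{z,\lambda}$ be the map $v\mapsto\lambda v$. It moves $x$ along the arc toward $z$, preserves $U$, and multiplies $\Delta$ by $\lambda$ as before. A great sphere through $z$ is linear in the coordinate $v$, with surface measure $dv/(x^\top z)$. We therefore put

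$$S_\lambda\psi(z,h(x))=\psi(z,x)\,\frac{h(x)^\top z}{x^\top z},$$

and zero elsewhere. Then (5) holds with great spheres in place of affine subspaces. The $S_\lambda$ form a semigroup and increase the supremum norm by at most $1/\beta$.

The generator is a smooth first-order operator with vector field $z/(x^\top z)-x$. This field is tangent to every great sphere through $z$. If $z_0,\dots,z_\ell\in U$ are linearly independent, their fields span every tangent space of the part of their great sphere that lies in $U$.

These are the only geometric facts used in (6), Appendix B and Proposition 4. Those arguments therefore apply. The Fourier transform in Appendix B is taken in a central projection chart, where great spheres become affine subspaces. □

### 3.2 Summary: the Factorizable Volume Affinities

Let $n\ge3$ and $f(\Delta)\in L^p$, on a convex set or on the sphere. Propositions 1, 4 and 5 give the following dichotomy.

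1. If $f$ has the form (7), then a number of clusters independent of $m$ fits the array to any prescribed accuracy. The exact population factors are uniform on subspaces.
2. For every other $f$ there is a $c>0$ such that, almost surely for large $m$, every non-negative factorization with at most $cm$ clusters has residual at least $c$.

When $q=d$, which is the case of clustering hyperplanes, only the constants are of the first kind. In particular, for lines in the plane no non-constant integrable function of the triangle area factorizes.

## 4. APPLICATIONS

We begin with the affinities used in practice. Neither $e^{-t/\sigma}$ nor $e^{-t^2/\sigma^2}$ has the form (7) on any interval. So the lower bound holds for them at every bandwidth, with $c$ depending on the bandwidth and the data distribution. It also holds for any data distribution blurred by non-degenerate Gaussian noise: apply it to the positive fraction of points that fall in a fixed ball.

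We move next to the other family in [17], where $\Delta$ is a least-squares residual:

$$\Delta^2=\inf_\theta\sum_{j=1}^n r(x_j,\theta)^2,$$

with each $r(\cdot,\theta)$ continuous on $\bar U$. Assume that almost every pair of points is fitted exactly by some $\theta$. This holds for polynomial curves of positive degree, for subspaces of dimension at least two, and for the bilinear epipolar constraint.

PROPOSITION 6. *Let $\Delta$ be such a residual, and let $f\ge0$ be Borel, bounded and continuous at $0$. If $f(\Delta)$ is completely positive, then $f(\Delta)=f(0)$ almost everywhere.*

**Proof:** Let $g_\varepsilon(x)$ be the $\mu$-mass of the $\varepsilon$-ball around $x$ divided by its volume, viewed as an element of $L^n(\nu)$. By (2), $\int\prod_jg_\varepsilon(x_j)\,d\nu$ is the average of $f(\Delta)$ over a product of balls.

Suppose $x,y$ are fitted exactly. When each $x_j$ equals $x$ or $y$, this average tends to $f(0)$ as $\varepsilon\to0$. For $a,b\ge0$ we have

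$$|a-b|^n\le a^n-a^{n-1}b-ab^{n-1}+b^n .$$

Hence $\|g_\varepsilon(x)-g_\varepsilon(y)\|_n\to0$, while $\|g_\varepsilon(x)\|_n^n\to f(0)$. By Hölder's inequality, $\int\prod_jg_\varepsilon(x_j)\,d\nu\to f(0)$ for almost every tuple. The Lebesgue differentiation theorem completes the proof. □

Thus Proposition 1(b) applies to $e^{-\Delta^2/\sigma^2}$ unless the residual vanishes almost everywhere.

The method of [17] rescales $K$ to a hyper-stochastic array before factorizing it. On $U$ the exponential affinities lie between two positive constants, and the lower bound then survives this step.

PROPOSITION 7. *Suppose $0<a\le K_{i_1,\dots,i_n}\le b$ and $m\ge2nb/a$. Let $F_{i_1,\dots,i_n}=u_{i_1}\cdots u_{i_n}K_{i_1,\dots,i_n}$, with $u_i>0$, have equal slice sums and mean entry $1$, both taken over distinct indices. Then*

$$R_k(F)\ge b^{-1}\left(\frac a{2b}\right)^nR_k(K).$$

**Proof:** Draw an $n$-subset $I$ with probability proportional to $u^I=\prod_{i\in I}u_i$. Let $P_i$ and $P_{ij}$ be its inclusion probabilities. Equality of the slice sums gives $P_i\le(b/a)P_j$. Since $\sum_jP_j=n$, it follows that $P_i\le1/2$.

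Newton's inequality $e_{n-2}e_n\le e_{n-1}^2$, for the elementary symmetric functions of the weights other than $u_i,u_j$, gives $P_{ij}\le P_iP_j$. Therefore

$$\frac{u_i}{u_j}=\frac{P_i-P_{ij}}{P_j-P_{ij}}\le\frac{P_i}{P_j(1-P_i)}\le\frac{2b}a .$$

The mean of $u^I$ is at least $1/b$, so every $u^I$ is at least $b^{-1}(a/2b)^n$. Dividing row $i$ of $G$ by $u_i$ turns a fit of $F$ into a fit of $K$, and divides the error at $I$ by $u^I$. □

Finally, the order $m$ in the lower bound cannot be raised in general. Take the affine volume with $d=2$, $n=3$, and $f(t)=t^{-s}$ with $0<s<1/p$. For fixed $z$ the kernel is

$$\|x-z\|^{-s}\,\|y-z\|^{-s}\,\varphi(\alpha),\qquad\varphi(\alpha)=(\sin\alpha)^{-s},$$

where $\alpha\in(0,\pi/2]$ is the angle between the lines $zx$ and $zy$. We have

$$\varphi(\alpha)=1+\int_0^{\pi/2}(t-\alpha)_+\,\varphi''(t)\,dt,\qquad\varphi''\ge0 .$$

Here $(t-\alpha)_+$ is the measure of the arcs of length $t$ that contain both directions. So each slice is completely positive in $(x,y)$.

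Average the kernel over a fine partition, as in Appendix A. The slice at each point $i$ becomes a sum of at most $k_0$ terms $\mathbf v\otimes\mathbf v$, where $\mathbf v\ge0$, $v_i=0$, and $k_0$ does not depend on $m$. For each such term take the column $\frac M3\mathbf e_i+M^{-1/2}\mathbf v$. As $M\to\infty$, the sum of the cubes of these columns converges, on distinct indices, to the averaged array. Hence, for every sufficiently small fixed error, this affinity needs $\Theta(m)$ clusters.

## 5. REFERENCES

[1] S. Agarwal, J. Lim, L. Zelnik-Manor, P. Perona, D. Kriegman, and S. Belongie. Beyond pairwise clustering. In *Proc. CVPR*, 2005.

[2] D. Bilyk, D. Ferizović, A. Glazyrin, R. Matzke, J. Park, and O. Vlasiuk. Potential theory with multivariate kernels. arXiv:2104.03410, 2021.

[3] D. Bilyk, D. Ferizović, A. Glazyrin, R. Matzke, J. Park, and O. Vlasiuk. Optimal measures for multivariate geometric potentials. arXiv:2303.14258, 2023.

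[4] G. Chen and G. Lerman. Foundations of a multi-way spectral clustering framework for hybrid linear modeling. *Found. Comput. Math.*, 9, 2009.

[5] S.W. Drury. Generalizations of Riesz potentials and $L^p$ estimates for certain $k$-plane transforms. *Illinois J. Math.*, 28, 1984.

[6] G.B. Folland. *Introduction to Partial Differential Equations*. Second edition, Princeton University Press, 1995.

[7] D. Ghoshdastidar and A. Dukkipati. Uniform hypergraph partitioning: provable tensor methods and sampling techniques. *J. Mach. Learn. Res.*, 18, 2017.

[8] S.G. Gindikin. Invariant generalized functions in homogeneous domains. *Funct. Anal. Appl.*, 9, 1975.

[9] V.M. Govindu. A tensor decomposition for geometric grouping and segmentation. In *Proc. CVPR*, 2005.

[10] E. Hewitt and L.J. Savage. Symmetric measures on Cartesian products. *Trans. Amer. Math. Soc.*, 80, 1955.

[11] W. Hoeffding. The strong law of large numbers for U-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina, 1961.

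[12] J. Mikusiński. Remarks on the moment problem and a theorem of Picone. *Colloq. Math.*, 2, 1951.

[13] K. Osterwalder and R. Schrader. Axioms for Euclidean Green's functions. *Comm. Math. Phys.*, 31, 1973.

[14] G. Peyré. Optimal transport for machine learners. arXiv:2505.06589, 2025.

[15] R. Schneider and W. Weil. *Stochastic and Integral Geometry*. Springer, 2008.

[16] I.J. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 39, 1938.

[17] A. Shashua, R. Zass, and T. Hazan. Multi-way clustering using super-symmetric non-negative tensor factorization. Technical report, Hebrew University, 2005. Also in *Proc. ECCV*, 2006.

[18] R. Zass and A. Shashua. A unifying approach to hard and probabilistic clustering. In *Proc. ICCV*, 2005.

## APPENDIX

## A. PROOF OF THE DICHOTOMY: SAMPLED ARRAYS

We prove Proposition 1. We use the strong law for U-statistics [11]: the average of an integrable function over tuples of distinct sample points converges almost surely to its expectation.

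**(a)** Partition $U$ into finitely many cells $C_a$ of positive volume, and let $\bar\kappa$ be the average of $\kappa$ over products of cells. For a fine enough dyadic partition, $\|\kappa-\bar\kappa\|\le\varepsilon$ in $L^p(w^{\otimes n})$.

By (2), the values of $\bar\kappa$ form the finite tensor $\int\mathbf v_\mu^{\otimes n}d\nu$, where $v_{\mu,a}=\mu(C_a)/|C_a|$. The vectors $\mathbf v_\mu$ lie in a compact set of non-negative vectors. By Carathéodory's theorem, the tensor is a finite sum $\sum_{r=1}^k\mathbf v_r^{\otimes n}$ with $\mathbf v_r\ge0$. Put $g_{r,i}=v_{r,a}$ when $x_i\in C_a$, and apply the strong law to $|\kappa-\bar\kappa|^p$.

**(b)** Since $\mathcal C$ is a closed convex cone, the Hahn–Banach theorem gives a continuous $\Phi$ on $\bar U^n$, with $|\Phi|\le1$, and an $\eta>0$ such that

$$\int\Phi\,d\mu^{\otimes n}\ge0\quad\text{for all }\mu\in\mathcal P,\qquad\mathbb E[\Phi\kappa]=-5\eta. \tag{8}$$

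Choose $\Lambda$ with $\mathbb E[\kappa\,1_{\kappa>\Lambda}]<\eta$. Choose an integer $B\ge n$ with $n^n(\mathbb E\kappa+2\eta)\le B\eta$. Then choose $0<c\le\eta$ with $\Lambda nBc\le\eta$.

Write $\sum^*$ for $m^{-n}$ times the sum over ordered tuples of distinct indices. Almost surely, for all large $m$,

$${\sum}^*\Phi K<-4\eta,\qquad{\sum}^*K\,1_{K>\Lambda}\le\eta,\qquad{\sum}^*K\le\mathbb E\kappa+\eta .$$

Suppose that for such an $m\ge B$ some $\hat K=\sum_{r=1}^k\mathbf g_r^{\otimes n}$ with $k\le cm$ has residual below $c$. Then $\sum^*|K-\hat K|\le\eta$.

Let $J_r$ hold the positions of the $B$ largest entries of $\mathbf g_r$, and let $J=\bigcup_rJ_r$. Thus $|J|\le Bcm$. Applying (8) to the measures $\sum_{i\notin J}g_{r,i}\delta_{x_i}$ gives

$$0\le m^{-n}\sum_{i_1,\dots,i_n\notin J}\Phi(x_{i_1},\dots,x_{i_n})\,\hat K_{i_1,\dots,i_n}, \tag{9}$$

where repeated indices are now included.

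Consider first the tuples of distinct indices. At most $nBc\,m^n$ tuples meet $J$, so these contribute at most $\Lambda nBc+\eta\le2\eta$ to $\sum^*K$. Replacing $\hat K$ by $K$ costs at most $\eta$. The distinct tuples therefore contribute at most $\sum^*\Phi K+3\eta<-\eta$ to (9).

Next fix $r$ and a tuple outside $J$ with a repeated index. Keep the first occurrence of each index, and replace the later occurrences by distinct elements of $J_r$. There are at least $B$ ways to do so. Each gives a tuple of distinct indices on which $\mathbf g_r^{\otimes n}$ is at least as large.

Each new tuple arises from at most $n^n$ old ones. Indeed, the replaced positions are those with entries in $J$, and each of them held a copy of a remaining index. So the tuples with repeated indices contribute at most $(n^n/B)\sum^*\hat K\le\eta$ to (9).

The right side of (9) is therefore negative, a contradiction. □

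## B. PROOF OF RIGIDITY: THE FACTORS ARE FLAT

We prove Proposition 3. The flat measures form a Borel set, and the restriction of $\nu$ to this set satisfies (6). Since (6) is linear in $\nu$, we may subtract that restriction. We thus assume that $\nu\neq0$ and that almost no $\mu$ is flat, and derive a contradiction.

**Step 1: contraction toward $z$ is a self-adjoint semigroup.** Let $\mathcal H$ be the closure of the functions $X_\psi$ in $L^2(Q)$. We use the iterated Cauchy–Schwarz argument of Osterwalder and Schrader [13]. Put $N(\lambda)=\|X_{S_\lambda\psi}\|$, which is bounded in $\lambda$. By (6),

$$N(\lambda)^2=\langle X_{S_{\lambda^2}\psi},X_\psi\rangle\le N(\lambda^2)\,N(1).$$

Iterating gives $N(\lambda)\le N(\lambda^{2^j})^{2^{-j}}N(1)^{1-2^{-j}}$, and letting $j\to\infty$ gives $N(\lambda)\le N(1)$. Hence $T_\lambda X_\psi=X_{S_\lambda\psi}$ is well defined and extends to a semigroup of self-adjoint contractions of $\mathcal H$.

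We have $\|X_\psi\|^2\le\int\psi^2\,dM$, where $M=\int\mu\otimes\mu\,d\nu$ is a finite measure on $U\times U$. So the $X_\psi$ with $\psi\in C_c^\infty(U\times U)$ are dense in $\mathcal H$. For such $\psi$, as $\lambda\to1$,

$$\frac{S_\lambda\psi-\psi}{\log\lambda}\to L\psi\quad\text{uniformly},\qquad L=L_z=-(x-z)\cdot\nabla_x .$$

The semigroup is therefore strongly continuous. By the spectral theorem, $T_\lambda=\lambda^A$ for a self-adjoint $A\ge0$. Moreover, $A^jX_\psi=X_{L^j\psi}$ for all $j$ and all $\psi\in C_c^\infty(U\times U)$.

**Step 2: almost every factor has a smooth density on a subspace.** Fix a real $\chi\in C_c^\infty(U)$. By compactness there is a $\theta<1$ such that every smooth $\psi$ supported in $(\operatorname{supp}\chi)^2$ can be written as $S_\theta\tilde\psi$, with $\tilde\psi\in C_c^\infty(U\times U)$ and $\|\tilde\psi\|_\infty\le\|\psi\|_\infty$. The function $a^j\theta^a$ is bounded on $a\ge0$, so

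$$\|X_{L^j\psi}\|=\|A^j\theta^AX_{\tilde\psi}\|\le C_{j,\chi}\,\|\psi\|_\infty. \tag{10}$$

The point of (10) is that no derivative of $\psi$ appears on the right.

Let $D_j=D_j(\mu,z)$ be the distribution $\phi\mapsto\int L_z^j\phi\,d\mu$ on $U$. Apply (10) to the real and imaginary parts of $\psi=\chi(z)\chi(x)e^{-i\xi\cdot x}$. This shows that

$$\int\chi(z)^2\,\big|\widehat{\chi D_j}(\xi)\big|^2\,dQ$$

is bounded uniformly in $\xi$. Integrating against $(1+\|\xi\|^2)^{-d}\,d\xi$, we find that $\chi D_j$ lies in the Sobolev space $H^{-d}$ for almost every $(\mu,z)$ with $\chi(z)\ne0$.

Now let $\chi$ run through a sequence of cutoffs exhausting $U$. For $Q$-almost every $(\mu,z)$, all the $D_j$ lie in $H^{-d}_{\rm loc}(U)$, and so have order at most $d$. Call such a point $z$ *good* for $\mu$.

Fix a $\mu$ for which $\mu$-almost every point is good. Let $E$ be the smallest affine subspace carrying $\mu$, and let $\ell(\mu)$ be its dimension. Since $\mu$ is not a point mass, $\ell(\mu)\ge1$. The good points of $E$ carry $\mu$, so they contain an affine basis $z_0,\dots,z_{\ell(\mu)}$ of $E$.

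The fields $L_{z_a}$ are tangent to $E$. Hence

$$\mathcal L_j=\sum_aL_{z_a}^{2j}$$

is a differential operator of order $2j$ on $E\cap U$. Up to sign, its principal symbol is $\sum_a((x-z_a)\cdot\xi)^{2j}$. This vanishes only if $\xi$ is orthogonal to all differences $z_a-z_b$. So $\mathcal L_j$ and its transpose $\mathcal L_j^{\top}$ are elliptic on $E\cap U$.

Test functions on a compact part of $E\cap U$ extend to $U$ with comparable $C^d$ norm, by a fixed cutoff in the normal directions. Thus $\mathcal L_j^\top\mu$, as a distribution on $E\cap U$, has order at most $d$. By Sobolev embedding it lies in $H^{-2d}_{\rm loc}(E\cap U)$.

The elliptic regularity theorem [6, Ch. 6] states that if $\mathcal L$ is elliptic of order $r$ with smooth coefficients, and $u$ is a distribution with $\mathcal Lu\in H^t_{\rm loc}$, then $u\in H^{t+r}_{\rm loc}$. Hence $\mu\in H^{2j-2d}_{\rm loc}(E\cap U)$ for every $j$. So $\mu$ has a smooth density $\rho$ on $E\cap U$. This density is not constant, because $\mu$ is not flat.

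**Step 3: the least dimension is the bottom of the spectrum.** Let $\ell$ be the least value that $\ell(\mu)$ takes with positive $\nu$-measure. The constant function $\mathbf 1$ belongs to $\mathcal H$, since it equals $X_\psi$ for $\psi\equiv1$. By (5),

$$\lambda^{-\ell}\,T_\lambda\mathbf 1(\mu,z)=\lambda^{\ell(\mu)-\ell}\int_{E\cap U}\rho(h_{z,\lambda}(x))\,dx .$$

Let $Y_j$ be this function at $\lambda=2^{-j}$. Since $\rho$ is continuous at $z$, the sequence $Y_j$ converges $Q$-almost everywhere to

$$Y(\mu,z)=\begin{cases}|E\cap U|\,\rho(z)&\text{if }\ell(\mu)=\ell,\\0&\text{otherwise.}\end{cases} \tag{11}$$

Let $\Pi$ be the spectral measure of $A$. We claim that $\Pi([0,\ell))\mathbf 1=0$.

Take any $Z\in L^2(Q)$ that vanishes outside a set on which $\sup_jY_j$ is bounded. Such $Z$ are dense, because $\sup_jY_j$ is finite almost everywhere. Let $\gamma$ be the image of the finite signed measure $\langle\Pi(da)\mathbf 1,Z\rangle$ under $a\mapsto b=2^{-a}$. Its moments satisfy

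$$\int b^j\,d\gamma(b)=2^{-j\ell}\langle Y_j,Z\rangle=O(2^{-j\ell}).$$

It follows that $\gamma$ vanishes on $(2^{-\ell},1]$. This is a form of the bounded moments theorem [12], and we include the argument. For $|\zeta|>1$,

$$\int\frac{d\gamma(b)}{\zeta-b}=\sum_{j\ge0}\zeta^{-j-1}\int b^j\,d\gamma .$$

The series converges for $|\zeta|>2^{-\ell}$. It therefore continues the Cauchy transform analytically across $(2^{-\ell},\infty)$, with real values there. By the Stieltjes inversion formula, $\gamma$ vanishes on that interval.

Thus $\langle\Pi([0,\ell))\mathbf 1,Z\rangle=0$ for a dense set of $Z$, which proves the claim.

**Step 4: the contradiction.** By the claim,

$$Y_j=\int_{[\ell,\infty)}2^{-j(a-\ell)}\,\Pi(da)\mathbf 1\ \longrightarrow\ \Pi(\{\ell\})\mathbf 1\quad\text{in }L^2(Q).$$

So $Y$ is an orthogonal projection of $\mathbf 1$, and

$$\int Y^2\,dQ=\int Y\,dQ<\infty. \tag{12}$$

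Now let $\ell(\mu)=\ell$. Since $\int\rho=1$ and $\rho$ is not constant, (11) and the Cauchy–Schwarz inequality give

$$\int Y\,d\mu=|E\cap U|\int_{E\cap U}\rho^2\,dx>1 .$$

By (12) this quantity is finite for almost every such $\mu$. Therefore

$$\int Y^2\,d\mu\ge\Big(\int Y\,d\mu\Big)^2>\int Y\,d\mu .$$

These $\mu$ have positive $\nu$-measure, and $Y=0$ for the others. Integrating over $\nu$ contradicts (12). □
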